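\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\BF}[1]{\mathbf{#1}}
\newcommand{\CAL}[1]{\mathcal{#1}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\E}{\mathsf{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Linearly Parameterized Bandits on the Sphere:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear bandit whose arms are the unit vectors of $\Real^r$, $r \geq 2$. Rusmevichientong and Tsitsiklis proved that its optimal $T$-period regret and Bayes risk are $\Theta(r\sqrt{T})$. The difficult half of their theorem is the lower bound $0.006\, r\sqrt{T}$, for a normal prior and $T \geq r^2$. We derive it from an integration by parts on the sphere, followed by the Cauchy-Schwarz and Jensen inequalities. The argument uses no posterior distribution, stopping time, or truncation. It gives the bound $(r-1)T/(2\sqrt{T}+r)$ at every horizon, which is at least $r\sqrt{T}/6$ when $T \geq r^2$. A brief proof of the matching upper bound completes the theorem.
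\end{abstract}

\section{Introduction}

In a linearly parameterized bandit, one unknown vector in $\Real^r$ determines the mean rewards of all arms. The cost of learning is then governed by the dimension $r$, even when there are infinitely many arms. \citet{RT} determined this cost for the unit sphere: over $T$ periods it is of order $r\sqrt{T}$.

Their lower bound rests on a tension. To do well, a policy must play arms that point almost along the unknown vector. But it learns the direction of that vector only from the perpendicular components of the arms it plays, and those components cause regret. In this paper, we express this tension as an exact identity, Equation~(\ref{eq:identity}). One side of the identity is an affine function of the risk, and the other is at most $2\sqrt{T}$ times the risk. The lower bound follows by solving a linear inequality.

\subsection{The Model}

We keep the notation of \citet{RT}. Vectors are columns, a prime denotes transposition, $\norm{\cdot}$ is the Euclidean norm, and $\BF I_r$ is the identity matrix. The arms form a compact set $\CAL U_r \subset \Real^r$, with $r \geq 2$. In period $t$, arm $\BF u$ pays $\BF u'\BF Z + W_t^{\BF u}$, where $\BF Z$ is an unobserved random vector. The errors $W_t^{\BF u}$ have mean zero and are independent of one another and of $\BF Z$.

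A policy $\psi$ selects the arm $\BF U_t$ as a measurable function of the earlier observations, and receives
$$
X_t = \BF U_t'\BF Z + W_t, \qquad \text{where } W_t = W_t^{\BF U_t}.
$$
Its regret and Bayes risk are
$$
\Regret(\BF z,T,\psi) = \sum_{t=1}^T \E\Big[\max_{\BF u \in \CAL U_r} \BF u'\BF z - \BF U_t'\BF z ~\Big|~ \BF Z = \BF z\Big],
\qquad
\Risk(T,\psi) = \E\big[\Regret(\BF Z,T,\psi)\big].
$$
Our lower bounds on the risk also cover randomized policies, by conditioning on the random seed.

\subsection{Related Literature}

The original proof of the lower bound \citep[Theorem 2.1]{RT} has four steps. It decomposes the risk along a random orthonormal frame perpendicular to the posterior mean. It bounds the posterior variance in each of these directions by Fiedler's inequality. It estimates both tails of $\norm{\BF Z}$. It then combines these results through a case analysis on the amount of exploration, with three tuned constants. \citet[Theorem 6]{ZDV} adapt that argument to general normal priors. For the prior considered here, their long-run bound is $\sqrt{2/\pi}\,(r-1)\sqrt{T} - r^2$. This has a better leading constant than ours, although it is negative at $T = r^2$.

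A second group of proofs uses hypothesis testing. \citet[Theorem 24.2]{LS} place the parameter on a hypercube that shrinks with $T$, introduce a stopping time for each coordinate, and apply Pinsker's inequality to the stopped observations. \citet{ZHC} refine this construction to find a hard parameter of any prescribed norm. \citet{Xu} uses mutual information instead. These arguments choose the parameters as a function of $T$, so further steps are needed to reach the Bayes risk under a fixed normal prior.

The closest work uses the van Trees inequality \citep{GL}, whose proof is an integration by parts followed by the Cauchy-Schwarz inequality; \citet{Jupp} gives a version on manifolds. We borrow this mechanism. We also borrow the idea of bounding the Fisher information by the regret itself. It appears in \citet{KZ} for dynamic pricing, in \citet{ZS} for linear quadratic control, and in \citet{GB}, who prove $\Omega(\sqrt{T})$ bounds for linear bandits with general curved sets of arms. \citet{SZ} apply the van Trees inequality to contextual bandits with a rotation-invariant prior on a spherical shell. A test function that rotates with the parameter, as ours does, appears in a one-parameter quantum control problem in \citet{Quantum}.

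\subsection{Contributions and Organization}

Our contribution is the proof in Section~\ref{section:lower}. We integrate by parts along each sphere $\norm{\BF Z} = \rho$, and we use the sum of the arms played in place of an estimator. A sphere has no boundary and the prior is constant on it, so neither a boundary term nor a prior information term appears. The two factors produced by the Cauchy-Schwarz inequality are then bounded by the same quantity. To our knowledge, this proof has not appeared before. It invokes none of the results cited above. Table~\ref{table:summary} compares its conclusion with the original one.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & $T \geq r^2$ & All $T \geq 1$ \\
\hline
\citet{RT} & $0.006\, r\sqrt{T}$ & -- \\
\hline
Theorem~\ref{thm:lower} & $r\sqrt{T}/6$ & $(r-1)T/(2\sqrt{T}+r)$ \\
\hline
\end{tabular}
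\caption{Lower bounds on the Bayes risk for the unit sphere and the prior $N(\BF 0,\BF I_r/r)$.}
\label{table:summary}
\end{table}

Section~\ref{section:upper} proves the matching upper bound, so that both halves of the $\Theta(r\sqrt{T})$ theorem are established here. That half was already elementary, and we only condense the argument of Rusmevichientong and Tsitsiklis. We do not treat their separate results on arbitrary compact or finite sets of arms.

\section{Lower Bounds}
\label{section:lower}

The following result contains Theorem 2.1 of \citet{RT}, with $1/6$ in place of $0.006$.

\begin{thm}[Lower Bounds] \label{thm:lower}
Let $\CAL U_r$ be the unit sphere in $\Real^r$, $r \geq 2$, let the errors be standard normal, and let $\BF Z \sim N(\BF 0,\BF I_r/r)$. For every policy $\psi$ and every $T \geq 1$,
$$
\Risk(T,\psi) ~\geq~ \frac{(r-1)\,T}{2\sqrt{T}+r}~.
$$
In particular, if $T \geq r^2$, then $\Risk(T,\psi) \geq r\sqrt{T}/6$, and some $\BF z \in \Real^r$ satisfies $\Regret(\BF z,T,\psi) \geq r\sqrt{T}/6$.
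\end{thm}

Fix $\psi$ and $T$. Let $\BF V$ be uniformly distributed on the unit sphere. For a unit vector $\BF v$, let $\BF P_{\BF v} = \BF I_r - \BF v\BF v'$ be the orthogonal projection onto the hyperplane perpendicular to $\BF v$. We begin with a classical formula from calculus, which supplies the factor $r-1$.

\begin{lem}[Integration by Parts on the Sphere] \label{lemma:parts}
For every smooth $f:\Real^r \to \Real$,
$$
(r-1)\,\E\big[f(\BF V)\,\BF V\big] = \E\big[\BF P_{\BF V}\nabla f(\BF V)\big].
$$
\end{lem}
\begin{proof}
For $s>0$ and a unit vector $\BF v$, the function $\BF y \mapsto f(\BF y/\norm{\BF y})$ has gradient $s^{-1}\BF P_{\BF v}\nabla f(\BF v)$ at $\BF y = s\BF v$. Integrate this gradient over the shell $1 \leq \norm{\BF y} \leq 2$ in polar coordinates. By the divergence theorem,
$$
\Big(\int_1^2 s^{r-2}\,ds\Big)\,\E\big[\BF P_{\BF V}\nabla f(\BF V)\big] = (2^{r-1}-1)\,\E\big[f(\BF V)\,\BF V\big].
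$$
The integral in parentheses equals $(2^{r-1}-1)/(r-1)$.
\end{proof}

Applying this formula to the likelihood bounds the risk when the length of $\BF Z$ is fixed. For $\rho>0$, write $R(\rho) = \E\big[\Regret(\rho\BF V,T,\psi)\big]$.

\begin{lem}[Risk at a Fixed Radius] \label{lemma:radius}
For every $\rho > 0$,
$$
R(\rho) ~\geq~ \frac{(r-1)\,T}{2\sqrt{T} + (r-1)/\rho}~.
$$
\end{lem}
\begin{proof}
Run the policy with $\BF Z = \rho\BF V$, so that $R(\rho) = \rho\sum_t \E[1-\BF U_t'\BF V]$. All sums are over $t = 1,\ldots,T$. Let $\BF Y_t = \BF P_{\BF V}\BF U_t$ be the component of the arm perpendicular to $\BF V$. Since $\norm{\BF Y_t}^2 = 1-(\BF U_t'\BF V)^2 \leq 2(1-\BF U_t'\BF V)$, we have
\begin{equation} \label{eq:q}
q := \sum_t \E\norm{\BF Y_t}^2 ~\leq~ \frac{2R(\rho)}{\rho}~.
\end{equation}

A sequence of rewards $\BF x = (x_1,\ldots,x_T)$ determines the arms $\BF u_1,\ldots,\BF u_T$ that the policy plays. The density of the rewards given $\BF V = \BF v$, and its gradient in $\BF v$, are therefore
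$$
p_{\BF x}(\BF v) = \prod_t \frac{e^{-(x_t-\rho\,\BF u_t'\BF v)^2/2}}{\sqrt{2\pi}},
\qquad
\nabla p_{\BF x}(\BF v) = \rho\, p_{\BF x}(\BF v)\sum_t (x_t-\rho\,\BF u_t'\BF v)\,\BF u_t .
$$
For fixed $\BF x$, apply Lemma~\ref{lemma:parts} to $p_{\BF x}$ and take the inner product with $\sum_t \BF u_t$. Then integrate over $\BF x \in \Real^T$. Because $X_t - \rho\,\BF U_t'\BF V = W_t$ and $\BF P_{\BF V} = \BF P_{\BF V}'\BF P_{\BF V}$, the result is
\begin{equation} \label{eq:identity}
(r-1)\,\E\Big[\sum_t \BF U_t'\BF V\Big] ~=~ \rho\;\E\Big[\Big(\sum_t \BF Y_t\Big)'\Big(\sum_t W_t\BF Y_t\Big)\Big].
\end{equation}
Fubini's theorem applies here since the arms are bounded and $\E|W_t| < \infty$.

The left side of (\ref{eq:identity}) equals $(r-1)(T - R(\rho)/\rho)$. On the right side,
$$
\E\Big\Vert\sum_t \BF Y_t\Big\Vert^2 \leq Tq
\qquad\text{and}\qquad
\E\Big\Vert\sum_t W_t\BF Y_t\Big\Vert^2 = q.
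$$
The inequality is Cauchy-Schwarz. The equality holds because $W_t$ has mean zero and variance one, and is independent of $(\BF Y_1,\ldots,\BF Y_t,W_1,\ldots,W_{t-1})$. Applying the Cauchy-Schwarz inequality to (\ref{eq:identity}), and then using (\ref{eq:q}), we obtain
$$
(r-1)\Big(T - \frac{R(\rho)}{\rho}\Big) ~\leq~ \rho\sqrt{T}\,q ~\leq~ 2\sqrt{T}\,R(\rho).
$$
Solving for $R(\rho)$ proves the lemma.
\end{proof}

It remains to average over the radius.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The direction of $\BF Z$ is uniform and independent of its length, so $\Risk(T,\psi) = \E[R(\norm{\BF Z})]$. Lemma~\ref{lemma:radius} and Jensen's inequality for $x \mapsto 1/x$ give
\begin{equation} \label{eq:general}
\Risk(T,\psi) ~\geq~ \frac{(r-1)\,T}{2\sqrt{T} + (r-1)\,\E[1/\norm{\BF Z}]}~.
\end{equation}
The density $g(s)$ of $\norm{\BF Z}$ is proportional to $s^{r-1}e^{-rs^2/2}$. It vanishes at $0$ and at $\infty$, so its derivative $\big((r-1)/s - rs\big)g(s)$ integrates to zero. Hence
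\begin{equation} \label{eq:moments}
(r-1)\,\E\big[1/\norm{\BF Z}\big] ~=~ r\,\E\norm{\BF Z} ~\leq~ r\,\big(\E\norm{\BF Z}^2\big)^{1/2} ~=~ r,
\end{equation}
which proves the first claim. If $T \geq r^2$, then $2\sqrt{T}+r \leq 3\sqrt{T}$, and the risk is at least $(r-1)\sqrt{T}/3 \geq r\sqrt{T}/6$. Since the risk is an average of regrets, some $\BF z$ has regret at least this large.
\end{proof}

Inequality (\ref{eq:general}) uses only the rotation invariance of the prior and the finiteness of $\E[1/\norm{\BF Z}]$. For example, the prior $N(\BF 0,\BF I_r)$, which Rusmevichientong and Tsitsiklis also mention, gives the bound $(r-1)T/(2\sqrt{T}+\sqrt{r})$.

\section{Matching Upper Bounds}
\label{section:upper}

The policy in this section and the ideas in its analysis are from \citet[Section 3]{RT}. We work under the following conditions.

\begin{assumption} \label{assumption:basic}
There are positive constants $\sigma_0$, $\bar u$, $\lambda_0$, and $J$ with these properties.
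\begin{enumerate}
\item[(a)] Every error $W_t^{\BF u}$ has variance at most $\sigma_0^2$.
\item[(b)] Every arm has norm at most $\bar u$. For some arms $\BF b_1,\ldots,\BF b_r$, all eigenvalues of $\BF B = \sum_{k=1}^r \BF b_k\BF b_k'$ are at least $\lambda_0$.
\item[(c)] For each $\BF z \neq \BF 0$, a unique arm $\BF u^*(\BF z)$ maximizes $\BF u'\BF z$. For unit vectors $\BF z$ and $\BF y$, we have $\norm{\BF u^*(\BF z)-\BF u^*(\BF y)} \leq J\norm{\BF z-\BF y}$.
\end{enumerate}
\end{assumption}

Part (a) follows from their hypothesis $\E[e^{xW_t^{\BF u}}] \leq e^{x^2\sigma_0^2/2}$, by expanding at $x=0$. Part (c) is their smooth best arm response condition.

\medskip
\noindent\underline{\textsc{Phased Exploration and Greedy Exploitation (PEGE)}}

\smallskip
\noindent Cycle $c = 1,2,\ldots$ consists of two phases.
\begin{enumerate}
\item \textbf{Exploration ($r$ periods).} Play each $\BF b_k$ once, and call its reward $X_k(c)$. Form the least squares estimate $\widehat{\BF Z}(c) = c^{-1}\BF B^{-1}\sum_{s=1}^c\sum_{k=1}^r \BF b_k X_k(s)$.
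\item \textbf{Exploitation ($c$ periods).} Choose any arm that maximizes $\BF u'\widehat{\BF Z}(c)$, and play it $c$ times.
\end{enumerate}

The next result is their Theorem 3.1 with explicit constants. We prove it in Section~\ref{section:upper-proof}.

\begin{thm}[Regret and Risk Under PEGE] \label{thm:upper}
Under Assumption~\ref{assumption:basic}, for all $\BF z \neq \BF 0$ and $T \geq 1$,
$$
\Regret(\BF z,T,\mathrm{PEGE}) ~\leq~ \Big(\bar u\norm{\BF z} + \frac{J\sigma_0^2}{\lambda_0\norm{\BF z}}\Big)\, r\sqrt{8T}.
$$
If $\E\norm{\BF Z} \leq M$ and $\E[1/\norm{\BF Z}] \leq M$, then $\Risk(T,\mathrm{PEGE}) \leq M(\bar u + J\sigma_0^2/\lambda_0)\, r\sqrt{8T}$.
\end{thm}

\begin{corollary}[Matching Bounds] \label{cor:matching}
In the setting of Theorem~\ref{thm:lower}, for all $T \geq r^2$,
$$
\tfrac{1}{6}\, r\sqrt{T} ~\leq~ \inf_\psi \Risk(T,\psi) ~\leq~ \Risk(T,\mathrm{PEGE}) ~\leq~ 9\, r\sqrt{T}.
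$$
\end{corollary}
\begin{proof}
The first inequality is Theorem~\ref{thm:lower}. On the unit sphere, $\BF u^*(\BF z) = \BF z/\norm{\BF z}$. Taking the $\BF b_k$ to be the standard basis, Assumption~\ref{assumption:basic} holds with all four constants equal to one. By (\ref{eq:moments}), $\E\norm{\BF Z} \leq 1$ and $\E[1/\norm{\BF Z}] \leq 2$. The regret bound in Theorem~\ref{thm:upper} therefore has expectation at most $3r\sqrt{8T} \leq 9r\sqrt{T}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{section:upper-proof}

The loss from a greedy decision is at most quadratic in the estimation error.

\begin{lem}[Loss of a Greedy Arm] \label{lemma:greedy}
If $\BF z \neq \BF 0$, $\BF y \in \Real^r$, and the arm $\BF g$ maximizes $\BF u'\BF y$, then
$$
\BF z'\big(\BF u^*(\BF z)-\BF g\big) ~\leq~ 2J\norm{\BF z-\BF y}^2/\norm{\BF z}.
$$
\end{lem}
\begin{proof}
If $\BF y = \BF 0$, the left side is at most $\BF z'(\BF u^*(\BF z)-\BF u^*(-\BF z)) \leq 2J\norm{\BF z}$, as required. Otherwise $\BF g = \BF u^*(\BF y)$. Since $\BF y'(\BF u^*(\BF z)-\BF g) \leq 0$, and $\BF u^*$ is unchanged by positive scaling of its argument,
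$$
\BF z'\big(\BF u^*(\BF z)-\BF g\big) \leq (\BF z-\BF y)'\big(\BF u^*(\BF z)-\BF u^*(\BF y)\big)
\leq J\norm{\BF z-\BF y}\,\norm{\frac{\BF z}{\norm{\BF z}}-\frac{\BF y}{\norm{\BF y}}}.
$$
Both unit vectors in the last factor lie within $\norm{\BF z-\BF y}/\norm{\BF z}$ of $\BF y/\norm{\BF z}$, so that factor is at most $2\norm{\BF z-\BF y}/\norm{\BF z}$.
\end{proof}

Now condition on $\BF Z = \BF z$. The exploration errors are independent and have mean zero, so
$$
\E\big\Vert\widehat{\BF Z}(c)-\BF z\big\Vert^2 \leq \frac{\sigma_0^2}{c}\sum_{k=1}^r \norm{\BF B^{-1}\BF b_k}^2 = \frac{\sigma_0^2}{c}\,\mathrm{tr}(\BF B^{-1}) \leq \frac{\sigma_0^2\, r}{\lambda_0\, c}~.
$$
By Lemma~\ref{lemma:greedy}, the $c$ exploitation periods of cycle $c$ together contribute at most $2J\sigma_0^2 r/(\lambda_0\norm{\BF z})$ to the regret. Its $r$ exploration periods contribute at most $2\bar u r\norm{\BF z}$. If $K$ cycles have begun by period $T$, then $T \geq 1+\sum_{c=1}^{K-1}(r+c) \geq K^2/2$. Multiplying the cost of one cycle by $K \leq \sqrt{2T}$ gives the regret bound, and averaging over $\BF Z$ gives the risk bound. \qed

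\section{Conclusion}

The lower bound for linear bandits on the sphere follows from identity (\ref{eq:identity}), which ties the components of the arms along the unknown direction to their perpendicular components. The proof applies at every horizon, and it uses the normal prior only through rotation invariance and one moment. It does not give the best asymptotic constant, as the bound of \citet{ZDV} shows. It also relies on the symmetry of the sphere, and we do not know an equally short argument for general strongly convex sets of arms.

\end{document}
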